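\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,mathtools,amssymb,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\setlist[enumerate,1]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\nd}{\boldsymbol d}

\title{\textbf{Nested Moments To Compute The Nested Sinkhorn\\ Divergence In Almost Linear Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

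\begin{document}
\maketitle

\begin{abstract}
The recursions for the nested distance and for its entropic relaxation, the nested Sinkhorn divergence, visit all pairs of nodes at equal stages of two scenario trees. We show that the relaxation does not need these pairs. For quadratic costs it is, up to an exponentially small error, a bilinear form in iterated conditional moments, which are computed for each tree separately.

Fix the number of stages~$T$, the dimension~$d$, a bound on the states and the regularization parameter. The divergence of trees of size~$N$ is then computable to any inverse polynomial accuracy in time $N^{1+o(1)}$, whereas the nested distance requires time $N^{2-o(1)}$ under the strong exponential time hypothesis. Matching the moments reduces every tree to~$K$ scenarios, with worst-case error $K^{-\Theta((\log^{(T-1)}K)^{1/d})}$ in the divergence, and no method has a better rate. The same trees achieve the upper bound for multistage programs with analytic, strongly convex objectives. No regularity of the transition probabilities is assumed.

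\medskip
\noindent\textbf{Classification:} 90C15, 49Q22, 65D32, 68Q25
\end{abstract}

\section{Introduction}

The nested distance of Pflug~\cite{Pflug} compares stochastic processes together with their filtrations. It bounds the error of replacing the process in a multistage stochastic program by a scenario tree, cf.\ Pflug and Pichler~\cite{PP12}. For two trees it is computed by a backward recursion, which solves one transport problem for every pair of nodes at the same stage. The effort is therefore quadratic in the size of the trees.

Pichler and Weinhardt~\cite{PW}, as well as Qu and Tran~\cite{QT}, solve these transport problems by Sinkhorn's iteration. The former identify the result with the entropic regularization of the full problem and observe accelerations by factors between $3.6$ and~$10$. The number of node pairs, however, is unchanged, and the same holds for the adapted Sinkhorn algorithm of Eckstein and Pammer~\cite{EP}. Hou and Toh~\cite{HT} skip node pairs by means of lower bounds, with savings that depend on the quality of these bounds. Bayraktar and Han~\cite{BH} fit the value function, with guarantees under assumptions on the function class. These results leave open whether regularization changes the order of the effort, or only its constant.

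For a single stage in fixed dimension the Gibbs kernel has low numerical rank. This gives fast algorithms (Altschuler et al.~\cite{ABRN}) and small representative samples (Kokot and Luedtke~\cite{KoL}). From two stages on, the objects to be transported are subtrees. They range over an infinite dimensional space, and the cost between two of them is itself the value of an optimization problem.

This paper shows that regularization does change the order. For quadratic costs we expand the nested Sinkhorn divergence in \emph{nested moments}. The error decays geometrically in their degree, at a rate independent of the horizon, the dimension and the branching. For fixed horizon and dimension the number of these moments grows subexponentially, and an almost linear algorithm results. Both the entropy and the smoothness of the cost matter: without the entropy, or with the cost $|x-y|$, the problem needs essentially quadratic time under a standard hypothesis.

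The expansion also determines how many scenarios are needed to represent a process. Conditional sampling uses about $\varepsilon^{-2T}$ scenarios for~$T$ random stages (Shapiro~\cite{Shapiro}), and quantization uses about $\varepsilon^{-dT}$ if the transition kernels are Lipschitz (Pflug and Pichler~\cite{PP26}). For the nested Sinkhorn divergence, and for two classes of multistage programs with analytic objectives, we show that $\varepsilon^{-o(1)}$ scenarios suffice for \emph{every} bounded tree. For the divergence the optimal error with~$K$ scenarios is
\[
K^{-\Theta\left((\log^{(T-1)}K)^{1/d}\right)},
\]
where $\log^{(h)}$ is the $h$-fold iterated logarithm.

Several ingredients are classical. Nested moments are polynomial instances of the adapted functions of Hoover and Keisler~\cite{HK}, cf.\ also Bonnier et al.~\cite{BLO}. Moment matching is an established heuristic for scenario trees (H{\o}yland and Wallace~\cite{HW}), and Beiglb\"ock and Nutz~\cite{BN} apply Tchakaloff's theorem stage by stage to martingales. Carlier et al.~\cite{CPT} prove that the static entropic cost is analytic in the regularization parameter for fixed marginals. We need a domain of analyticity common to all trees, and we exploit it by the interpolation method of Barvinok~\cite{Barvinok}.

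\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} defines the divergence and the nested moments. Section~\ref{sec:expansion} proves the expansion. Section~\ref{sec:algorithm} contains the algorithm and the conditional lower bounds. Section~\ref{sec:trees} establishes the optimal rate for scenario trees and treats multistage programs. Section~\ref{sec:summary} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Trees and the nested Sinkhorn divergence}

For finitely supported probability measures $\mu$, $\nu$ and a real function~$g$ of two variables put
\[
S_{\mu,\nu}(g)\coloneqq\max_\pi\ \int g\dd\pi-\KL(\pi\mid\mu\otimes\nu),
\]
where~$\pi$ ranges over the couplings of~$\mu$ and~$\nu$. We use the following standard facts, cf.\ \cite[Chapters~4 and~5]{PC}.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} A coupling is optimal if and only if its density with respect to $\mu\otimes\nu$ has the form $e^{g(a,b)+\alpha(a)+\beta(b)}$. In this case $S_{\mu,\nu}(g)=-\int\alpha\dd\mu-\int\beta\dd\nu$.
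\item\label{S2} $S_{\mu,\nu}(g)=\min_\beta\int\log\big(\int e^{g(a,b)+\beta(b)}\,\nu(\mathrm db)\big)\,\mu(\mathrm da)-\int\beta\dd\nu$.
\item\label{S3} $S_{\mu,\nu}$ is monotone and vanishes at~$0$. Adding $f(a)+\tilde f(b)$ to~$g$ adds $\int f\dd\mu+\int\tilde f\dd\nu$ to its value.
\end{enumerate}
It follows from \ref{S2} and \ref{S3} that
\begin{equation}\label{eq:Lip}
|S_{\mu,\nu}(g)-S_{\mu',\nu}(g')|\le\|g-g'\|_\infty+\|g\|_\infty\,\|\mu-\mu'\|_1 .
\end{equation}

\begin{definition}[Trees]
Let $\cT_0\coloneqq\R^d$. The set $\cT_h$ of \emph{trees of height}~$h$ consists of the pairs $a=(x,\mu)$, where $x\in\R^d$ is the state of the root and~$\mu$ is a finitely supported probability measure on~$\cT_{h-1}$. A tree has \emph{radius} at most~$R$ if each of its paths (scenarios) $\xi=(\xi_0,\dots,\xi_h)$ has Euclidean norm $|\xi|\le R$. At each height, $o$ denotes the tree whose only path is zero.
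\end{definition}

A lattice is a tree in which equal subtrees are stored once. The \emph{size} of a tree or lattice is its number of nodes and arcs.

\begin{definition}[Nested Sinkhorn divergence]
Let $\lambda>0$ and $r\in\{1,2\}$. For trees $a=(x,\mu)$ and $b=(y,\nu)$ of equal height define recursively
\begin{equation}\label{eq:D}
D(a,b)\coloneqq|x-y|^r+\min_\pi\Big(\int D\dd\pi+\frac1\lambda\KL(\pi\mid\mu\otimes\nu)\Big)=|x-y|^r-\frac1\lambda S_{\mu,\nu}(-\lambda D).
\end{equation}
At height~$0$ the second term is absent. Omitting the entropy gives $\nd^r(a,b)$, the $r$-th power of the nested distance.
\end{definition}

\begin{remark}
The quantity $\boldsymbol{de}_S^r$ of \cite[Theorem~4.1]{PW}, for the path cost $\sum_t|\xi_t-\tilde\xi_t|^r$, equals $D-(H(P)+H(\tilde P))/\lambda$. Here $H(P)$ and $H(\tilde P)$ are the entropies of the scenario probabilities. They are computable in linear time, so that the two quantities are computationally equivalent. Unlike $\boldsymbol{de}_S^r$, the value~$D$ is not affected by merging equal subtrees.
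\end{remark}

\begin{remark}\label{rem:Lip}
Let all states lie in $[-1,1]^d$. Change each state of $a\in\cT_T$ by at most~$\varepsilon$, and each vector of transition probabilities by at most~$\varepsilon$ in~$\ell^1$. By~\eqref{eq:Lip} and induction, $D(a,b)$ changes by at most $C\varepsilon$ with $C=C(T,d)$. Letting $\lambda\to\infty$ gives the same for~$\nd^r$.
\end{remark}

Unless stated otherwise we take $r=2$. Expanding the square and using \ref{S3} gives
\begin{equation}\label{eq:DF}
D(a,b)=D(a,o)+D(o,b)-\frac1\lambda F(1;a,b),
\end{equation}
where $D(a,o)=\E|\xi|^2$ and
\begin{equation}\label{eq:F}
F(z;a,b)\coloneqq2\lambda z\,\langle x,y\rangle+S_{\mu,\nu}\big(F(z;\cdot,\cdot)\big).
\end{equation}
The variable~$z$ moves along the central path, from the independent coupling at $z=0$ to the regularization parameter~$\lambda$ at $z=1$.

Our lower bounds use the following linearization.

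\begin{lemma}[Small masses]\label{lem:small}
Let $|g|\le B$ and $\tau\in[0,1]$. Then
\[
S_{(1-\tau)\delta_{a_0}+\tau\mu,\,\nu}(g)=\int g(a_0,\cdot)\dd\nu+\tau\int\log\Big(\int e^{g(a,b)-g(a_0,b)}\,\nu(\mathrm db)\Big)\mu(\mathrm da)+O(\tau^2),
\]
where the constant depends only on~$B$.
\end{lemma}

\begin{proof}
By \ref{S3} we may assume $g(a_0,\cdot)=0$ and $|g|\le2B$. All terms are bounded, so we may also assume $\tau\le e^{-4B}/2$. The upper bound is \ref{S2} with $\beta=0$. For the lower bound put
\[
k(a,b)\coloneqq\frac{e^{g(a,b)}}{\int e^{g(a,\cdot)}\dd\nu}\le e^{4B},\qquad
k_0\coloneqq\frac{1-\tau\int k(a,\cdot)\,\mu(\mathrm da)}{1-\tau}=1+O(\tau).
\]
Then $(1-\tau)\,\delta_{a_0}\otimes(k_0\nu)+\tau\,k\,(\mu\otimes\nu)$ is a feasible coupling. By joint convexity of~$\KL$ its objective is at least the asserted main term minus $\int k_0\log k_0\dd\nu$. This integral is at most $\int(k_0-1)^2\dd\nu=O(\tau^2)$.
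\end{proof}

\subsection{Nested moments}

\begin{definition}[Nested moments]
Let $\cM_0$ be the set of monomials $x^\alpha$ on~$\R^d$. The set $\cM_h$ consists of the expressions
\[
m(x,\mu)=x^\alpha\prod_{l=1}^k\int m_l\dd\mu,\qquad k\ge0,\quad m_l\in\cM_{h-1}\setminus\{1\},
\]
where the order of the factors is disregarded, and $\deg m\coloneqq|\alpha|+\sum_l\deg m_l$. The numbers $m(a)$ are the \emph{nested moments} of $a\in\cT_h$. We write $M_h(n)$ for the number of $m\in\cM_h$ with $\deg m\le n$.
\end{definition}

\begin{remark}
Nested moments depend on the filtration. Let $\xi_2$ be~$1$ or~$3$ with equal probability. The moment $\E\big(\E(\xi_2\mid\mathcal F_1)^2\big)$ has degree~$2$. It equals~$5$ if $\xi_2$ is known at stage~$1$, and~$4$ if nothing is known.
\end{remark}

The number $M_h(n)$ increases with~$h$. Its growth resembles that of the number of rooted trees of bounded depth, cf.\ Pach et al.~\cite{PPPS}. We write $\exp^{(h)}$ for the iterated exponential.

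\begin{lemma}[Number of moments]\label{lem:count}
\leavevmode
\begin{enumerate}
\item $M_h(n)\le2\big(8d(h+1)^2\big)^n$.
\item For $h\ge1$ there is $C=C(h,d)$ such that $M_h(n)\le e^{sn}\exp^{(h)}(Cs^{-d})$ for all $s\in(0,1]$. In particular, $M_h(n)=e^{o(n)}$ for fixed $h$ and~$d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_h(t)\coloneqq\sum_{m\in\cM_h}t^{\deg m}$ for $0<t<1$, and $\cM_{-1}\coloneqq\{1\}$. Then $M_h(n)\le t^{-n}Z_h(t)$ and
\begin{equation}\label{eq:Z}
Z_h(t)=(1-t)^{-d}\prod_{m\in\cM_{h-1}\setminus\{1\}}\big(1-t^{\deg m}\big)^{-1}.
\end{equation}

(i) Let $q\coloneqq1/(8(h+1)^2)$, $t\coloneqq q/d$ and $y_l\coloneqq Z_{l-1}(t)-1$, so that $y_0=0$. Suppose $y_l\le2lq$ for some $l\le h$. Then $w\coloneqq q+y_l\le2(h+1)q\le1/4$. From~\eqref{eq:Z} and $\prod(1-x_i)\ge1-\sum x_i$ we get
\[
y_{l+1}\le\frac w{1-w}\le w+2w^2\le(2l+2)q.
\]
Hence $Z_h(t)\le2$.

(ii) Let $t=e^{-s}$ and note that $1/(1-t^l)\le1+1/(ls)$. By~\eqref{eq:Z},
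\[
\log Z_h(t)=\log Z_0(t)+\sum_{l\ge1}\frac{Z_{h-1}(t^l)-1}l .
\]
For $h=1$ we have $Z_0(t^l)-1\le(2/s)^d/l$, and thus $\log Z_1(t)\le Cs^{-d}$. For $h\ge2$ we have $Z_{h-1}(t^l)-1\le t^{l-1}Z_{h-1}(t)$, and thus $\log Z_h(t)\le3Z_{h-1}(t)/s$. Induction gives $Z_h(t)\le\exp^{(h)}(Cs^{-d})$, as the factor $3/s$ is absorbed by enlarging~$C$.
\end{proof}

\section{Expansion along the central path}\label{sec:expansion}

We first continue~$F$ to a complex neighborhood of $[0,1]$ that does not depend on the trees. We then identify its Taylor coefficients at~$0$.

\subsection{Complex perturbations}

By~\eqref{eq:Lip}, $S_{\mu,\nu}$ does not enlarge real perturbations. The next lemma shows the same for small complex perturbations. Its constant is exactly one, so it can be applied at arbitrarily many stages. The quadratic remainder is absorbed by the variance, as in Tevzadze's treatment of quadratic backward equations~\cite{Tevzadze}.

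\begin{lemma}\label{lem:complex}
Let $g$ be real with $|g|\le B$, and put $\delta\coloneqq e^{-8B}/72$. The map $u\mapsto S_{\mu,\nu}(g+u)$ extends holomorphically to the complex matrices with $\|u\|_\infty<\delta$, and
\[
|S_{\mu,\nu}(g+u)-S_{\mu,\nu}(g)|\le\|u\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be optimal for~$g$, with density $k=e^{g+\alpha+\beta}$. The marginal condition gives $|\alpha(a)-\alpha(a')|\le2B$. Hence $k(a,b)\ge\kappa\,k(a',b)$ with $\kappa\coloneqq e^{-4B}$, and integrating in~$a'$ shows $k\ge\kappa$.

Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto the space~$\mathcal S$ of functions $f(a)+\tilde f(b)$. We claim that
\begin{equation}\label{eq:proj}
\|\Pi w\|_\infty\le A\|w\|_\infty,\qquad A\coloneqq3/\kappa .
\end{equation}
Write $\Pi w=f+\tilde f$. Orthogonality gives $f(a)=\E_\pi(w\mid a)-\E_\pi(\tilde f\mid a)$. All conditional laws $\pi(\cdot\mid a)$ dominate $\kappa\nu$, so the diameters of the ranges satisfy
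\[
\diam f\le2\|w\|_\infty+(1-\kappa)\diam\tilde f .
\]
The same holds with $f$ and~$\tilde f$ interchanged, and both diameters are therefore at most $2\|w\|_\infty/\kappa$. Now \eqref{eq:proj} follows from $\Pi w(a,b)=\E_\pi(w\mid a)+\tilde f(b)-\E_\pi(\tilde f\mid a)$.

With $\varphi(v)\coloneqq e^v-1-v$, applied entrywise, consider the equation
\begin{equation}\label{eq:fix}
v=(I-\Pi)u-\Pi\varphi(v).
\end{equation}
We have $|\varphi(v)|\le|v|^2$ and $|\varphi'(v)|\le2|v|$ for $|v|\le1$, and $\delta=1/(8A^2)$. On the ball $\|v\|_\infty\le1/(4A)$ the right-hand side thus has norm at most $1/(6A)+1/(16A)<1/(4A)$ and Lipschitz constant~$1/2$. So \eqref{eq:fix} has a unique solution in this ball. As a uniform limit of iterates it is holomorphic in~$u$, and it is real for real~$u$.

Equation~\eqref{eq:fix} says that $v-u\in\mathcal S$ and $\Pi(e^v-1)=0$. For real~$u$ the measure $e^v\pi$ is therefore a coupling, and by \ref{S1} it is optimal for $g+u$. Consequently
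\begin{equation}\label{eq:value}
S_{\mu,\nu}(g+u)-S_{\mu,\nu}(g)=\E_\pi(u-v)=\E_\pi u+\E_\pi\varphi(v).
\end{equation}
This formula defines the extension.

Finally put $t\coloneqq\|u\|_\infty$ and $s\coloneqq|\E_\pi u|\le t$. As $\mathcal S$ contains the constants, $\|(I-\Pi)u\|_2^2\le t^2-s^2$. From~\eqref{eq:fix} we get $\|v\|_2\le\|(I-\Pi)u\|_2+\|v\|_2/12$, and thus $\|v\|_2^2\le2(t^2-s^2)$. The modulus of~\eqref{eq:value} is therefore at most
\[
s+2(t^2-s^2)\le s+4t(t-s)\le t. \qedhere
\]
\end{proof}

For two trees and a real matrix~$G$ indexed by pairs of paths, let $\Phi(G)$ be the value at the roots obtained by applying~$S$ backwards, starting with~$G$ at the leaves. By \ref{S3} we have $F(z;a,b)=\Phi(2\lambda z\langle\xi,\tilde\xi\rangle)$. Let
\[
\Omega_\eta\coloneqq\{z\in\mathbb C\colon\operatorname{dist}(z,[0,1])<\eta\}.
\]

\begin{prop}[Uniform analyticity]\label{prop:analytic}
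Let $G(z)$ be holomorphic on~$\Omega_\eta$ and real for real~$z$, with entries bounded by~$B$. Then $\Phi(G(z))$ extends holomorphically to~$\Omega_\omega$, where
\[
\omega\coloneqq\eta\min\Big\{1,\frac{e^{-8B}}{144B}\Big\},
\]
and the extension is bounded by~$3B$.
\end{prop}

\begin{proof}
Fix $z_0\in[0,1]$. Schwarz's lemma gives $\|G(z)-G(z_0)\|_\infty\le2B|z-z_0|/\eta<\delta$ for $|z-z_0|<\omega$. At~$z_0$ the values at all node pairs are real and bounded by~$B$. By Lemma~\ref{lem:complex} and backward induction they extend to the disc $|z-z_0|<\omega$, where they change by at most $\|G(z)-G(z_0)\|_\infty$. The extensions on two overlapping discs agree on a real interval, and hence on the overlap.
\end{proof}

The Taylor series at~$0$ need not converge at~$1$. The following variant of Barvinok's interpolation \cite[Section~2.2]{Barvinok} recovers the value nevertheless.

\begin{lemma}\label{lem:interp}
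For every $\omega>0$ there are $\theta\in(0,1)$ and real numbers $c_{nk}$ such that every holomorphic function~$f$ on~$\Omega_\omega$, with Taylor coefficients $f_k$ at~$0$, satisfies
\[
\Big|f(1)-\sum_{k=0}^nc_{nk}f_k\Big|\le\frac{\theta^{n+1}}{1-\theta}\,\sup|f| .
\]
\end{lemma}

\begin{proof}
Take an integer $q\ge2/\omega$ and put
\[
\zeta(w)\coloneqq-\tfrac1q\log(1-w),\qquad w_0\coloneqq1-e^{-q},\qquad w_1\coloneqq1-e^{-q-1}.
\]
For $|w|\le w_1$ we have $-1/q\le\operatorname{Re}\zeta\le1+1/q$ and $|\operatorname{Im}\zeta|\le\pi/(2q)$, so that $\zeta(w)\in\Omega_\omega$. Moreover $\zeta(0)=0$ and $\zeta(w_0)=1$. Truncate the Taylor series of $f\circ\zeta$ after degree~$n$ and evaluate at~$w_0$. Cauchy's estimate gives the assertion with $\theta=w_0/w_1$, where $c_{nk}$ is the value at~$w_0$ of the Taylor polynomial of degree~$n$ of~$\zeta^k$.
\end{proof}

\subsection{Separation of the two trees}

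\begin{lemma}\label{lem:taylor}
For $a,b\in\cT_h$ the $k$-th Taylor coefficient of $F(\cdot\,;a,b)$ at~$0$ is
\[
F_k(a,b)=(2\lambda)^k\sum_{\deg m=\deg\tilde m=k}\gamma_{m\tilde m}\,m(a)\,\tilde m(b),
\]
where $m,\tilde m\in\cM_h$ and the rational numbers $\gamma_{m\tilde m}$ do not depend on $a$, $b$ or~$\lambda$. Those with $k\le n$ are computable in time $M_h(n)^{O(1)}$.
\end{lemma}

\begin{proof}
By scaling~$z$ assume $2\lambda=1$. The case $h=0$ is clear. Let $a=(x,\mu)$ and $b=(y,\nu)$, and put $u(a',b')\coloneqq F(z;a',b')$ for their successors $a'$ and~$b'$. As $u$ vanishes at $z=0$, we may use \eqref{eq:fix} and \eqref{eq:value} with $g=0$. Then $\pi=\mu\otimes\nu$ and $\Pi=\E_\mu+\E_\nu-\E_\mu\E_\nu$. Comparing powers of~$z$ gives $v_0=0$ and
\begin{align}
v_k&=(I-\Pi)u_k-\Pi\sum_{l=2}^k\frac1{l!}\sum_{\substack{k_1+\dots+k_l=k\\k_i\ge1}}v_{k_1}\cdots v_{k_l},\label{eq:rec}\\
F_k(a,b)&=\mathbf 1_{\{k=1\}}\langle x,y\rangle+\E_\mu\E_\nu(u_k-v_k).\label{eq:rec2}
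\end{align}
Let $\cR_k$ be the rational span of the expressions $m'(a')\,m(a)\,\tilde m'(b')\,\tilde m(b)$ with $m',\tilde m'\in\cM_{h-1}$, $m,\tilde m\in\cM_h$ and
\[
\deg m'+\deg m=\deg\tilde m'+\deg\tilde m=k.
\]
Then $\cR_k\cR_l\subset\cR_{k+l}$. The operators $\E_\mu$ and $\E_\nu$ preserve~$\cR_k$, because $\int m'\dd\mu$ is a nested moment of~$a$ of degree $\deg m'$. By the induction hypothesis $u_k\in\cR_k$. So \eqref{eq:rec} gives $v_k\in\cR_k$, and \eqref{eq:rec2} has the asserted form.

With $M\coloneqq M_h(n)$, the recursion manipulates formal sums of at most $M^4$ expressions, and the inner sums in~\eqref{eq:rec} are obtained by repeated multiplication of truncated series. As $M\ge\max\{n,d(h+1)\}$, this takes $M^{O(1)}$ arithmetic operations.

It remains to bound the length of the numbers. By induction, $(n!)^{k-1}$ is a common denominator at order~$k$. Give a series the norm obtained by summing the moduli of its coefficients, with weight $t^k$ at order~$k$, where $t\coloneqq1/(75d\,7^h)$. This norm is submultiplicative and $\|\Pi\|\le3$. If $\|u\|\le1/75$, then \eqref{eq:rec} gives $\|v\|\le5\|u\|$, by induction on the order of truncation. Hence $\|F\|\le dt+6\|u\|$, so that $\|F\|\le7^jdt\le1/75$ at every height $j\le h$. The coefficients of order~$k$ are thus bounded by $t^{-k}$, and all numbers have $M^{O(1)}$ bits.
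\end{proof}

\begin{remark}
The first coefficients are $F_1=2\lambda\langle\E\xi,\E\tilde\xi\rangle$ and $F_2=2\lambda^2\sum_t\operatorname{tr}(\Sigma_t\tilde\Sigma_t)$, where $\Sigma_t$ is the covariance matrix of $\E(\xi\mid\mathcal F_t)-\E(\xi\mid\mathcal F_{t-1})$. The second coefficient thus compares the information that the two processes reveal at equal stages.
\end{remark}

\begin{theorem}[Moment expansion of the nested Sinkhorn divergence]\label{thm:expansion}
There are $\theta<1$ and~$C$, depending only on $\lambda R^2$, with the following property. For all $T$, $d$ and $n\ge2$ there is a matrix~$\Gamma$ such that
\begin{equation}\label{eq:expansion}
\Big|D(a,b)-\sum_{\deg m,\,\deg\tilde m\le n}\Gamma_{m\tilde m}\,m(a)\,\tilde m(b)\Big|\le CR^2\theta^n
\end{equation}
for all $a,b\in\cT_T$ of radius at most~$R$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:analytic} applies to $G(z)=2\lambda z\langle\xi,\tilde\xi\rangle$ with $\eta=1$ and $B=4\lambda R^2$. By~\eqref{eq:DF} and Lemma~\ref{lem:interp}, $D(a,b)$ differs from
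\begin{equation}\label{eq:output}
D(a,o)+D(o,b)-\frac1\lambda\sum_{k=1}^nc_{nk}F_k(a,b)
\end{equation}
by at most $12R^2\theta^{n+1}/(1-\theta)$. The first two terms are sums of nested moments of degree~$2$. The last term has the required form by Lemma~\ref{lem:taylor}.
\end{proof}

\section{Rapid computation}\label{sec:algorithm}

\subsection{The moment algorithm}

In~\eqref{eq:expansion} the trees meet only through their moments. Algorithm~\ref{alg:moments} therefore traverses each of them once.

\begin{algorithm}[t]
\KwIn{trees or lattices $a$, $b$ of height~$T$ and radius at most~$R$, parameter~$\lambda$, accuracy~$\varepsilon$}
choose the least $n\ge2$ with $CR^2\theta^n\le\varepsilon/2$\;
compute $\Gamma$ from \eqref{eq:rec}, \eqref{eq:rec2} and \eqref{eq:output}\;
\For{$h=0$ \KwTo $T$ and every node $(x,\mu)$ of height~$h$ in $a$ or in $b$}{
compute $\int m'\dd\mu$ for all $m'\in\cM_{h-1}$ with $1\le\deg m'\le n$\;
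compute $m(x,\mu)$ for all $m\in\cM_h$ with $\deg m\le n$\;}
\KwResult{$\sum\Gamma_{m\tilde m}\,m(a)\,\tilde m(b)$}
\caption{Computation of $D(a,b)$ by nested moments}\label{alg:moments}
\end{algorithm}

\begin{theorem}[Almost linear time]\label{thm:algorithm}
Fix a rational $\lambda>0$ and~$R$, and let $T\ge1$ and $\varepsilon\le1/2$. For trees or lattices of total size~$N$ and radius at most~$R$, Algorithm~\ref{alg:moments} computes $D(a,b)$ up to the error~$\varepsilon$. The number of arithmetic operations is at most
\begin{enumerate}
\item $N\varepsilon^{-o(1)}$ as $\varepsilon\to0$, if $T$ and~$d$ are fixed, and
\item $N(2dT)^{O(\log(1/\varepsilon))}$ for arbitrary $T$ and~$d$.
\end{enumerate}
For dyadic data with $\ell$ bits, the same bounds hold for bit operations up to a factor $\ell^{O(1)}$. In particular, for fixed $T$, $d$, $L$ and $\ell=O(\log N)$, the accuracy $N^{-L}$ is attained deterministically in time $N^{1+o(1)}$.
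\end{theorem}

\begin{proof}
The accuracy follows from Theorem~\ref{thm:expansion}, and $n=O(\log(1/\varepsilon))$. Put $M\coloneqq M_T(n)$. The integrals take $O(M)$ operations per arc. Every nonconstant moment is the product of a moment of lower degree with a coordinate or an integral, so the moments take $O(M)$ operations per node. With Lemma~\ref{lem:taylor} the total is $O(NM)+M^{O(1)}$, and Lemma~\ref{lem:count} gives both bounds.

A nested moment of degree~$k$ is a polynomial of degree at most $k(T+1)$ in the data, with integer coefficients, and its modulus is at most~$R^k$. It is thus represented exactly with $O(\ell nT)$ bits. Only the number~$w_0$ of Lemma~\ref{lem:interp} has to be rounded. By the bounds in Lemma~\ref{lem:taylor}, $M^{O(1)}$ bits keep the resulting error below~$\varepsilon/2$.
\end{proof}

\subsection{Quadratic lower bounds}

The \emph{orthogonal vectors hypothesis} states that for every $\gamma>0$ there is a constant~$c$ for which no algorithm decides, in time $O(n^{2-\gamma})$, whether two sets $U,V\subset\{0,1\}^{\lceil c\log n\rceil}$ of~$n$ vectors contain $p\in U$ and $q\in V$ with $\langle p,q\rangle=0$. It follows from the strong exponential time hypothesis, cf.\ Williams~\cite{Williams}. Part~(i) below is close to Rohatgi's result~\cite{Rohatgi} on transport in high dimension.

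\begin{theorem}\label{thm:hard}
Assume the orthogonal vectors hypothesis, and fix a rational $\lambda>0$ and $\gamma\in(0,1)$. There is~$L$ such that no algorithm with running time $O(N^{2-\gamma})$ computes either of the following up to the error $N^{-L}$, for trees with states in $[-1,1]$ and data of $O(\log N)$ bits:
\begin{enumerate}
\item the nested distance with $r=2$ and $T=2$;
\item the nested Sinkhorn divergence with $r=1$ and $T=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:Lip} the data constructed below may be rounded to $O(\log n)$ bits.

(i) Let $\ell-1$ be the length of the vectors. For $v\in[-1,1]^\ell$ let $[v]\in\cT_1$ have root state~$0$ and the uniform distribution on the increasing points $(4i+v_i)/(5\ell)$, $i=1,\dots,\ell$. The monotone coupling is optimal, so $\nd^2([v],[v'])=|v-v'|^2/(25\ell^3)$.

Let $a$ have root state~$0$, the successor $[0]$ with probability~$1/2$, and the successors $[(1,p)]$, $p\in U$, with probability $1/(2n)$ each. Define~$b$ likewise with $[(1,-q)]$, $q\in V$. Then
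\[
25\ell^3\,\nd^2(a,b)=\E|v|^2+\E|v'|^2-2\max_\pi\E_\pi\langle v,v'\rangle .
\]
The inner products of the nonzero vectors are $1-\langle p,q\rangle$, and any of these vectors can be matched with~$0$ instead. So the maximum is~$0$ if there is no orthogonal pair, and at least $1/(2n)$ otherwise. As $N=O(n\log n)$, the assertion follows with $L=2$.

(ii) Take~$c$ from the hypothesis for $\gamma/2$. Split the coordinates into a constant number~$k$ of blocks of length at most $\frac\gamma4\log_2n$. Number the pairs consisting of a block and a $0$--$1$ pattern on it by $j=1,\dots,J-1$, so that $J=O(n^{\gamma/4})$. For $p\in U$ let $p'_j=1$ if $p$ is not orthogonal to the pattern~$j$ on its block, and $p'_j=0$ otherwise. Put $p'_0\coloneqq0$. For $q\in V$ let $J_q$ be the set of its~$k$ patterns. Then
\[
\chi_{pq}\coloneqq\sum_{j\in J_q}p'_j\in\{0,\dots,k\}
\]
vanishes exactly if $\langle p,q\rangle=0$.

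Let $\mu_*$ be uniform on $\{0,1/J,\dots,1\}$ and define the probability measures
\[
\mu_p\coloneqq\mu_*+\frac1{4(J+1)}\sum_{j=1}^{J-1}p'_j\big(\delta_{(j-1)/J}-2\delta_{j/J}+\delta_{(j+1)/J}\big).
\]
The trees $a_*\coloneqq(0,\mu_*)$, $a_p\coloneqq(0,\mu_p)$ and $b_j\coloneqq(0,\delta_{j/J})$ satisfy
\[
D(a_p,b_j)-D(a_*,b_j)=\int|x-j/J|\dd(\mu_p-\mu_*)=\sigma p'_j,\qquad\sigma\coloneqq\frac1{2J(J+1)} .
\]
For parameters $\tau$ and~$t$ put
\[
a'\coloneqq\Big(0,\,(1-\tau)\delta_{a_*}+\frac\tau n\sum_p\delta_{a_p}\Big),\qquad
\nu_q\coloneqq(1-kt)\delta_{b_0}+t\sum_{j\in J_q}\delta_{b_j},
\]
and let $a\coloneqq(0,\delta_{a'})$ and $b\coloneqq\big(0,\frac1n\sum_q\delta_{(0,\nu_q)}\big)$. With $s\coloneqq t(1-e^{-\lambda\sigma})$, Lemma~\ref{lem:small} gives
\[
D(a,b)=\frac1n\sum_q\int D(a_*,\cdot)\dd\nu_q-\frac\tau\lambda\,\overline{\log(1-s\chi)}+O(\tau^2),
\]
where the bar denotes the average over $U\times V$. The first term is explicit.

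Take $\tau=n^{-3(k+1)}$ and $s=l\,n^{-3}$ for $l=1,\dots,k$. For large~$n$ this is admissible, as $t=O(J^2n^{-3})$. The corresponding values of $D(a,b)$, known up to~$\tau^2$, determine
\[
\sum_{i=1}^k\frac{l^i\,n^{-3i}}i\,\overline{\chi^i},\qquad l=1,\dots,k,
\]
up to $O(n^{-3(k+1)})$. Inverting the fixed matrix $(l^i)$ gives each $\overline{\chi^i}$, $i\le k$, up to $O(n^{-3})$. The fraction of orthogonal pairs is $\overline{\prod_{i=1}^k(1-\chi/i)}$. It is a multiple of $n^{-2}$ and is thus determined. Since $n\le N=O(n^{1+\gamma/4})$, an algorithm as in the statement with $L=6(k+1)$ would solve the problem in time $O(n^{2-\gamma/2})$.
\end{proof}

\section{Optimal scenario trees}\label{sec:trees}

\subsection{Matching nested moments}

\begin{prop}[Nested cubature]\label{prop:cubature}
Every $a\in\cT_T$ can be pruned and reweighted to a tree~$\hat a$ with at most $M_{T-1}(n)$ successors per node and the same nested moments up to degree~$n$. For a tree of size~$N$ this takes $N\,M_T(n)^{O(1)}$ arithmetic operations.
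\end{prop}

\begin{proof}
Proceed by induction on the height~$h$. The moments of $(x,\mu)$ are determined by~$x$ and the $M_{h-1}(n)-1$ integrals $\int m'\dd\mu$ with $1\le\deg m'\le n$. Replacing every successor by its reduced tree preserves these integrals. By Carath\'eodory's theorem they are also attained by a probability measure on at most $M_{h-1}(n)$ of the successors. It is found by removing one atom at a time, using a linear dependence among the moment vectors of $M_{h-1}(n)+1$ atoms.
\end{proof}

In this and the following subsection all states lie in $[-1,1]^d$, and all constants may depend on $T$, $d$ and~$\lambda$. We measure the quality of a reduced tree by
\[
\Delta(a,\hat a)\coloneqq\sup_{b\in\cT_T}|D(a,b)-D(\hat a,b)| .
\]
With the nested distance in place of~$D$, this supremum would be the nested distance of $a$ and~$\hat a$. The best possible error with~$K$ scenarios is
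\[
e_K\coloneqq\sup_{a\in\cT_T}\ \inf\{\Delta(a,\hat a)\colon\hat a\in\cT_T\text{ has at most $K$ scenarios}\}.
\]

\begin{theorem}[Optimal rate]\label{thm:rate}
Let $T\ge2$, $d\ge1$ and $\lambda>0$. There are $c,C>0$ such that, for all large~$K$,
\[
K^{-C(\log^{(T-1)}K)^{1/d}}\le e_K\le K^{-c(\log^{(T-1)}K)^{1/d}} .
\]
The upper bound is attained by matching nested moments.
\end{theorem}

\begin{proof}[Proof of the upper bound]
With the constant~$C$ of Lemma~\ref{lem:count}(ii) for $h=T-1$ put
\begin{equation}\label{eq:nK}
s\coloneqq\Big(\frac C{\log^{(T-1)}(K^{1/(2T)})}\Big)^{1/d},\qquad
n\coloneqq\Big\lfloor\frac{\log K}{2Ts}\Big\rfloor\ge c\,\log K\,\big(\log^{(T-1)}K\big)^{1/d}.
\end{equation}
Then $M_{T-1}(n)\le K^{1/T}$, so the tree of Proposition~\ref{prop:cubature} has at most~$K$ scenarios. The sum in~\eqref{eq:expansion} is the same for $a$ and~$\hat a$, and hence $\Delta(a,\hat a)=O(\theta^n)$.
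\end{proof}

\subsection{The lower bound}

We construct large sets of subtrees whose probabilities can all be read off from the divergence. Write $F(a,b)\coloneqq F(1;a,b)$. This function is bounded on trees of height at most~$T$, and it vanishes if $a=o$ or $b=o$. For $b\in\cT_h$ and a finitely supported probability measure~$\nu$ on~$\cT_h$ define
\[
y_b(a)\coloneqq e^{F(a,b)}-1,\qquad\psi_\nu(a)\coloneqq\log\int e^{F(a,b)}\,\nu(\mathrm db).
\]
Lemma~\ref{lem:small} reads
\begin{equation}\label{eq:lin}
F\big((0,(1-\tau)\delta_o+\tau\mu),\,(0,\nu)\big)=\tau\int\psi_\nu\dd\mu+O(\tau^2).
\end{equation}

\begin{definition}
For a finitely supported signed measure~$\sigma$ on~$\cT_h$ put $|\sigma|_*\coloneqq\sup_\nu|\int\psi_\nu\dd\sigma|$. A finite set $A\subset\cT_h$ is \emph{$w$-resolved} if $|\sigma|_*\ge e^{-w}\|\sigma\|_1$ for all signed measures~$\sigma$ on~$A$.
\end{definition}

The property passes to subsets and to larger~$w$. The logarithm in~$\psi_\nu$ generates all products of the functions~$y_b$, in the following quantitative sense.

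\begin{lemma}\label{lem:products}
There are $\beta>0$ and $C\ge1$ such that, for $\|\sigma\|_1=1$, $k\ge1$ and all $b_1,\dots,b_k$,
\[
\Big|\int y_{b_1}\cdots y_{b_k}\dd\sigma\Big|\le C^k\,|\sigma|_*^\beta .
\]
\end{lemma}

\begin{proof}
We use the two-constants theorem \cite[Section~4.3]{Ransford} in the following form. There is an absolute $\beta>0$ such that a holomorphic function on the unit disc, bounded by~$1$ there and by~$\varepsilon$ on $[0,1/4]$, is bounded by~$\varepsilon^\beta$ on the circle of radius~$1/2$.

Put $y_\nu\coloneqq\int y_b\,\nu(\mathrm db)$ and $t_0\coloneqq\frac12e^{-\sup|F|}$. The function
\[
f(t)\coloneqq\int\log(1+ty_\nu)\dd\sigma
\]
is holomorphic and bounded by~$1$ for $|t|<t_0$. For $t\in[0,t_0)$ the integrand is $\psi_{(1-t)\delta_o+t\nu}$, so that $|f(t)|\le|\sigma|_*$. The two-constants theorem and Cauchy's estimate give
\[
\Big|\int y_\nu^k\dd\sigma\Big|\le k\,(2/t_0)^k\,|\sigma|_*^\beta .
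\]
Let $\nu_I\coloneqq|I|^{-1}\sum_{l\in I}\delta_{b_l}$. The assertion follows from the polarization identity
\[
y_{b_1}\cdots y_{b_k}=\frac1{k!}\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{k-|I|}\,|I|^k\,y_{\nu_I}^k
\]
and $k^k/k!\le e^k$.
\end{proof}

\begin{lemma}\label{lem:resolved}
\leavevmode
\begin{enumerate}
\item For every integer $j\ge1$, $\cT_0$ contains a $Cj$-resolved set of $j^d$ points.
\item Let $h<T$. If $\cT_h$ contains a $w$-resolved set of $k\ell$ trees and $w\ge\max\{1,\log(k\ell)\}$, then $\cT_{h+1}$ contains a $Ckw$-resolved set of $\ell^k$ trees.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For the $l$-th unit vector~$b$ we have $y_b(x)=e^{2\lambda x_l}-1$. Let $c\coloneqq\min\{1,e^{2\lambda}-1\}$, and let~$A$ be the set of points at which these~$d$ functions take values in $\{c/j,2c/j,\dots,c\}$.

Consider the Lagrange polynomials of the grid $\{0,c/j,\dots,c\}$ that belong to the nonzero nodes. They have no constant term. Their denominators are at least $(c/j)^j\,j!/2^j$ in modulus, so the moduli of their coefficients sum to at most $(4e/c)^j$. Products of~$d$ of them represent the indicators of the points of~$A$. For~$\sigma$ on~$A$ with $\|\sigma\|_1=1$, Lemma~\ref{lem:products} thus gives
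\[
1\le j^d\,(4eC/c)^{dj}\,|\sigma|_*^\beta ,
\]
which is the assertion.

(ii) Let $A$ be the given set. The absolutely convex hull of the vectors $\psi_\nu|_A\in\R^A$ has support function $|\cdot|_*$. Its closure therefore contains the cube $[-e^{-w},e^{-w}]^A$, and the hull itself contains the interior of this cube. So the indicator of each $a\in A$ is, on~$A$, a finite sum $\sum_\nu c_{a\nu}\psi_\nu$ with $\sum_\nu|c_{a\nu}|\le2e^w$.

Split~$A$ into blocks $A_1,\dots,A_k$ of size~$\ell$. For $\mathbf a=(a_1,\dots,a_k)\in A_1\times\dots\times A_k$ and for $a\in A$ put
\[
[\mathbf a]\coloneqq\Big(0,\,(1-\tau)\delta_o+\frac\tau k\sum_{l=1}^k\delta_{a_l}\Big),\qquad
Y_a\coloneqq\frac k\tau\sum_\nu c_{a\nu}\,y_{(0,\nu)} .
\]
For $a\in A_l$, equation~\eqref{eq:lin} gives
\[
Y_a([\mathbf a'])=\mathbf 1_{\{a=a'_l\}}+O(k\tau e^w).
\]
Take $\tau=c_0e^{-3w}$ with a constant~$c_0$ so small that this error is at most $1/(8k\ell)$.

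Consider the matrix~$J$ with entries $J_{\mathbf a\mathbf a'}\coloneqq\prod_lY_{a_l}([\mathbf a'])$. Its column~$\mathbf a'$ is the tensor product of~$k$ vectors, each within $1/(8k)$ of the corresponding unit vector in~$\ell^1$. The column thus differs from that of the identity by at most $e^{1/8}-1<1/2$ in~$\ell^1$. Hence $\|J\sigma\|_1\ge1/2$ for every~$\sigma$ on the trees $[\mathbf a']$ with $\|\sigma\|_1=1$.

On the other hand, $(J\sigma)_{\mathbf a}=\int Y_{a_1}\cdots Y_{a_k}\dd\sigma$, and Lemma~\ref{lem:products} gives
\[
\frac12\le\ell^k\Big(\frac{2Cke^w}\tau\Big)^k|\sigma|_*^\beta\le\Big(\frac{2C}{c_0}\,e^{6w}\Big)^k|\sigma|_*^\beta .
\]
So the $\ell^k$ trees $[\mathbf a]$ form a $C'kw$-resolved set.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
We first show that for $1\le h<T$ and all large~$M$, the space $\cT_h$ contains a $w$-resolved set of~$M$ trees with
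\begin{equation}\label{eq:w}
w=C\log M\,\big(\log^{(h)}M\big)^{1/d}.
\end{equation}
For $h=1$ apply both parts of Lemma~\ref{lem:resolved} with $\ell=2$, $k=\lceil\log_2M\rceil$ and $j=\lceil(2k)^{1/d}\rceil$. To pass from~$h$ to $h+1$, take $\ell=\lceil\log M\rceil$ and $k=\lceil\log M/\log\ell\rceil\le\ell$. Apply part~(ii) to $k\ell$ elements of the set of size~$\ell^2$ in~$\cT_h$. This gives $\ell^k\ge M$ trees, which are resolved with the parameter
\[
Ck\log\ell\,\big(\log^{(h)}\ell^2\big)^{1/d}\le C'\log M\,\big(\log^{(h+1)}M\big)^{1/d}.
\]

Now let $A\subset\cT_{T-1}$ be such a set with $M=K^2$. We may assume $w\ge\log M$. For $I\subset A$ put
\[
a_I\coloneqq\Big(0,\,\Big(1-\frac{\tau|I|}M\Big)\delta_o+\frac\tau M\sum_{a\in I}\delta_a\Big)\in\cT_T .
\]
For $I\ne I'$, equation~\eqref{eq:lin} and $\psi_\nu(o)=0$ give
\[
\sup_b|F(a_I,b)-F(a_{I'},b)|\ge\tau e^{-2w}-C\tau^2 .
\]
By~\eqref{eq:DF} the left-hand side is at most $2\lambda\,\Delta(a_I,a_{I'})$. Take for~$\tau$ a small multiple of $e^{-2w}$. We obtain $2^{K^2}$ trees with pairwise $\Delta$-distance at least $4\varepsilon$, where $\varepsilon=c\,e^{-4w}$.

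A tree with at most~$K$ scenarios has at most $K(T+1)$ nodes. It has one of $e^{O(K)}$ shapes and $O(K)$ bounded real parameters. By Remark~\ref{rem:Lip} these trees can be divided into $\exp(CK\log(K/\varepsilon))$ classes of $\Delta$-diameter at most~$\varepsilon$. Since $w=O(\log^2K)$, there are fewer than $2^{K^2}$ classes for large~$K$. If every $a_I$ were within~$\varepsilon$ of a tree with at most~$K$ scenarios, two of them would have distance at most~$3\varepsilon$. Hence $e_K\ge\varepsilon$, and \eqref{eq:w} gives the assertion.
\end{proof}

\subsection{Multistage stochastic programs}

The tree of Proposition~\ref{prop:cubature} depends neither on~$\lambda$ nor on the cost. We conclude by showing that it also reproduces the optimal values of two classes of multistage programs. The first class involves no regularization.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $v(a)\coloneqq\min\E\,c(\xi,u)$ over the nonanticipative decisions $u=(u_0,\dots,u_T)$ with $u_t\in\R^p$. The objective is real analytic near $\{|\xi|\le R\}\times\R^{p(T+1)}$, and $\nabla_u^2c\succeq\kappa I$ on this set for some $\kappa>0$.
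\item\label{P2} $v(a)\coloneqq\min\E\big(c(\xi,u)+\frac1\lambda\sum_{t=1}^T\KL(\pi_t\mid\nu_t)\big)$ over the randomized nonanticipative policies~$\pi_t$. The decision~$u_t$ is taken from a finite set with reference distribution~$\nu_t$. Both may depend on earlier decisions, but not on~$\xi$. Each real function $\lambda c(\cdot,u)$ extends holomorphically, with bound~$B$, to the complex $\eta R$-neighborhood of $\{|\xi|\le R\}$.
\end{enumerate}

\begin{theorem}\label{thm:programs}
For a program of type \ref{P1} or \ref{P2} there are $\theta<1$ and~$C$ such that
\[
|v(a)-v(\hat a)|\le C\theta^n
\]
whenever $a,\hat a\in\cT_T$ have radius at most~$R$ and the same nested moments up to degree~$n$. For \ref{P2} the constants depend only on $B$, $\eta$ and~$\lambda$.

Consequently, for $T\ge2$ and large~$K$, every such~$a$ has a reduction to~$K$ scenarios, independent of the program, with error at most $CK^{-c(\log^{(T-1)}K)^{1/d}}$. The constants $C$ and $c>0$ do not depend on~$a$.
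\end{theorem}

\begin{proof}
Let $f_a(z)$ be the optimal value for the objective $c(z\xi,u)$. We show that the functions $f_a$ extend holomorphically to a common domain~$\Omega_\omega$ with a common bound, and that their $k$-th Taylor coefficient is a fixed linear combination of the nested moments of degree~$k$. Lemma~\ref{lem:interp}, applied to $f_a-f_{\hat a}$, then gives the first assertion. The second follows from Proposition~\ref{prop:cubature} with~$n$ as in~\eqref{eq:nK}.

For a node at stage~$t$ with subtree~$a_t$, call an expression \emph{homogeneous of degree~$k$} if it is a linear combination of terms $\xi_0^{\alpha_0}\cdots\xi_{t-1}^{\alpha_{t-1}}\,m(a_t)$ of total degree~$k$. The coefficients may depend on the decisions, but not on the tree or the node. Degrees add under products, and averaging over the successors of a node preserves the degree. At the leaves, the $k$-th Taylor coefficient of $c(z\xi,u)$ is homogeneous of degree~$k$.

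\ref{P1} For a node~$i$ at stage~$t$, dynamic programming gives
\[
Q_i(z,u_{<t})=\min_{u_t}W_i(z,u_{\le t}),\qquad W_i=\sum_{i'}P(i'\mid i)\,Q_{i'},
\]
with $W_i=c(z\xi,u)$ at the leaves and $Q_i=f_a$ at the root. Call a family of functions of $(z,u)$ \emph{regular} if its members are $\kappa$-strongly convex in~$u$ for $z\in[0,1]$ and if, for every closed ball~$U$, they extend holomorphically with a common bound to a common complex neighborhood of $[0,1]\times U$. We consider at each stage the family given by all nodes of all trees of radius at most~$R$. At the leaves it is regular by compactness, and averaging preserves regularity.

Partial minimization preserves regularity as well. It preserves strong convexity. For $(z,u_{<t})\in[0,1]\times U$ the minimizer satisfies $|u_t^*|\le|\nabla_{u_t}W_i(z,u_{<t},0)|/\kappa$, which is uniformly bounded by Cauchy's estimate. At the minimizer the Hessian in~$u_t$ has an inverse bounded by $1/\kappa$, and the derivatives up to order three are uniformly bounded in a complex neighborhood of uniform radius. The implicit function theorem thus continues~$u_t^*$, and with it~$Q_i$, to complex balls of uniform radius with a uniform bound. Two such continuations agree at the real points of their overlap with $z\in[0,1]$, and hence on the whole overlap. This gives the common domain.

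Suppose now that the Taylor coefficients $W_{i,k}$ in~$z$ are homogeneous of degree~$k$. At $z=0$ the minimizer and the Hessian~$H$ in~$u_t$ do not depend on the tree. Compare the coefficients of~$z^k$ in
\[
\nabla_{u_t}W_i\big(z,u_{<t},u_t^*(z)\big)=0.
\]
This expresses $Hu^*_{t,k}$ as a sum of products of a $u$-derivative of some $W_{i,j}$ with coefficients $u^*_{t,k_1},\dots,u^*_{t,k_l}$, where $j+k_1+\dots+k_l=k$ and $1\le k_1,\dots,k_l<k$. By induction $u^*_{t,k}$ is homogeneous of degree~$k$, and so is the $k$-th coefficient of~$Q_i$.

\ref{P2} Dynamic programming gives $-\lambda f_a(z)=\Phi(-\lambda c(z\xi,u))$, where the second tree is the tree of decisions and the second marginal constraint is dropped from~$S$. Lemma~\ref{lem:complex} holds for this operator with the same proof, if $\mathcal S$ is the space of functions of the first variable. Indeed, $\Pi$ is then a conditional expectation and satisfies~\eqref{eq:proj}. Proposition~\ref{prop:analytic} therefore gives the common domain.

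At $z=0$ the values do not depend on~$a$. Each optimal transition is a product $\mu\otimes\nu'$ with~$\nu'$ independent of~$a$, and $\Pi=\E_{\nu'}$. The recursion~\eqref{eq:rec} and formula~\eqref{eq:value} show, stage by stage, that the $k$-th Taylor coefficient of each value is homogeneous of degree~$k$.
\end{proof}

\section{Summary}\label{sec:summary}

For quadratic costs, entropic regularization separates the two trees in the nested distance: they interact only through their nested moments. At inverse polynomial accuracy this lowers the effort from quadratic to almost linear, which is optimal up to the factor $N^{o(1)}$. The same moments yield scenario trees whose error decays faster than every power of their size. For the divergence this rate is optimal up to the constant in the exponent.

The results are asymptotic and concern a fixed regularization parameter. In our proof $1/(1-\theta)$ is doubly exponential in $\lambda R^2$, and we make no claim about practical running times for large~$\lambda$. The optimal dependence of~$\theta$ on~$\lambda$ remains open.

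\begin{thebibliography}{99}\small

\bibitem{ABRN} J.~Altschuler, F.~Bach, A.~Rudi, and J.~Niles-Weed. Massively scalable Sinkhorn distances via the Nystr\"om method. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{Barvinok} A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem{BH} E.~Bayraktar and B.~Han. Fitted value iteration methods for bicausal optimal transport. arXiv:2306.12658.

\bibitem{BN} M.~Beiglb\"ock and M.~Nutz. Martingale inequalities and deterministic counterparts. \emph{Electronic Journal of Probability}, 19, 2014.

\bibitem{BLO} P.~Bonnier, C.~Liu, and H.~Oberhauser. Adapted topologies and higher rank signatures. \emph{Annals of Applied Probability}, 33, 2023.

\bibitem{CPT} G.~Carlier, P.~Pegon, and L.~Tamanini. Convergence rate of general entropic optimal transport costs. arXiv:2206.03347.

\bibitem{EP} S.~Eckstein and G.~Pammer. Computational methods for adapted optimal transport. \emph{Annals of Applied Probability}, 34, 2024.

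\bibitem{HK} D.~N. Hoover and H.~J. Keisler. Adapted probability distributions. \emph{Transactions of the American Mathematical Society}, 286, 1984.

\bibitem{HT} D.~Hou and K.-C. Toh. A certified lazy dynamic programming method for discrete adapted optimal transport and barycenters on scenario trees. arXiv:2612.07654.

\bibitem{HW} K.~H{\o}yland and S.~W. Wallace. Generating scenario trees for multistage decision problems. \emph{Management Science}, 47, 2001.

\bibitem{KoL} A.~Kokot and A.~Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.

\bibitem{PPPS} P.~P. Pach, G.~Pluh\'ar, A.~Pongr\'acz, and C.~Szab\'o. The number of rooted trees of given depth. \emph{Electronic Journal of Combinatorics}, 20, 2013.

\bibitem{PC} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Foundations and Trends in Machine Learning}, 11, 2019.

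\bibitem{Pflug} G.~Ch. Pflug. Version-independence and nested distributions in multistage stochastic optimization. \emph{SIAM Journal on Optimization}, 20, 2009.

\bibitem{PP12} G.~Ch. Pflug and A.~Pichler. A distance for multistage stochastic optimization models. \emph{SIAM Journal on Optimization}, 22, 2012.

\bibitem{PP26} G.~Ch. Pflug and A.~Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763.

\bibitem{PW} A.~Pichler and M.~Weinhardt. Nested Sinkhorn divergence to compute the nested distance. arXiv:2102.05413.

\bibitem{QT} Z.~Qu and B.~Tran. Entropic regularization of the nested distance. arXiv:2107.09864.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Rohatgi} D.~Rohatgi. Conditional hardness of earth mover distance. \emph{APPROX/RANDOM}, 2019.

\bibitem{Shapiro} A.~Shapiro. On complexity of multistage stochastic programs. \emph{Operations Research Letters}, 34, 2006.

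\bibitem{Tevzadze} R.~Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. \emph{Stochastic Processes and their Applications}, 118, 2008.

\bibitem{Williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348, 2005.

\end{thebibliography}
\end{document}
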